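# A Sharp Threshold for the Fuzzifier in Fuzzy c-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy c-means depends on a single exponent, the fuzzifier $m>1$, and deciding which of its values are sound is a problem as old as the method. Existing criteria detect when cluster centers merge. We instead determine when the optimal centers come to represent the data as their number $k$ grows. For every bounded density on $\mathbb R^d$ with finite variance, this happens if and only if $m\le 1+2/d$. Below the threshold, and for regular densities, the centers are within a constant factor of the $k$-means optimum. Above it, a region of positive probability receives no center, even when $k$ is a small constant fraction of the sample size. In particular, the default $m=2$ is inconsistent in every dimension $d\ge3$. We also find the exact asymptotics of the optimal cost for all $m$. The results extend to $k$-harmonic means and power $k$-means, which have the same objective.

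## 1 Introduction

Soft clustering replaces the assignment of a point to its nearest center by graded memberships. One of the most widely used methods of this kind is fuzzy c-means (FCM) (Dunn, 1973; Bezdek, 1981), where the softness is set by a *fuzzifier* $m>1$. The customary value $m=2$ rests on experience (Pal and Bezdek, 1995), and it is known to break down on high-dimensional data (Winkler et al., 2011). It is a long-standing problem to say which values of $m$ are valid.

So far, validity has mostly meant that the centers do not merge (Yu et al., 2004; Schwämmle and Jensen, 2010). However, distinct centers may still describe the data poorly. We study a more basic requirement, which $k$-means satisfies trivially: given enough centers and enough data, a typical point should have a center nearby.

Given a distribution $\mu$ on $\mathbb R^d$, FCM minimizes $\int\sum_j u_j(x)^m\|x-z_j\|^2d\mu(x)$ over centers $Z=(z_1,\dots,z_k)$ and memberships $u_j\ge0$ that sum to one. Writing $\beta:=2/(m-1)$, the optimal memberships and the resulting cost are (Hathaway and Bezdek, 1995)

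$$
u_j(x)=\frac{\|x-z_j\|^{-\beta}}{\sum_{i}\|x-z_i\|^{-\beta}},\qquad J_\mu(Z)=\int\Big(\sum_{j=1}^k\|x-z_j\|^{-\beta}\Big)^{-2/\beta}d\mu(x).\tag{1}
$$

As $m\to1$, this cost becomes the $k$-means distortion $D_\mu(Z):=\int\min_j\|x-z_j\|^2d\mu(x)$, whose behavior for large $k$ is classical.

**Theorem 1.1** (Zador, 1982; Bucklew and Wise, 1982; Graf and Luschgy, 2000). *Suppose $\mu$ has a density $f$ and a finite moment of order greater than $2$. Then $k^{2/d}\min_ZD_\mu(Z)$ converges to a positive limit, and the optimal centers have limiting density proportional to $f^{d/(d+2)}$.*

To our knowledge, no counterpart was known for any $m>1$. Our approach starts from the observation that the memberships in Eq. (1) are the weights of the interpolating Nadaraya–Watson estimator, with centers in place of training points. Barzilai, Kornowski and Shamir (2025) explained the behavior of that estimator through its *locality*. Among $k$ evenly spread points, the $j$th nearest has weight about $(k/j)^{\beta/d}$, while all distant points together have weight $O(k)$. Hence nearby points dominate when $\beta>d$, and distant points remain influential when $\beta<d$.

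We carry this idea from random points to optimized ones. The cutoff $\beta=d$ then reads $m=1+2/d$.

**Theorem 1.2** (Main results, informal). *Consider optimal FCM centers computed from $n$ samples.*

- *(Consistent clustering) If $m\le1+2/d$, their distortion tends to zero as $k,n\to\infty$, for every distribution with finite variance. For densities, their limiting distribution is the same as for $k$-means. If $m<1+2/d$ and the density is regular, their distortion is optimal up to a constant.*
- *(Catastrophic clustering) If $m>1+2/d$, then for **every** bounded density with finite variance, a region of positive probability receives no center. The distortion exceeds a constant for all $k$ up to a constant fraction of $n$.*

Table 1 summarizes the picture.

| Fuzzifier | Optimal cost | Centers as $k\to\infty$ | Largest membership |
|---|---|---|---|
| $m<1+2/d$ | $\asymp k^{-2/d}$ | density $\propto f^{d/(d+2)}$ | bounded below |
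| $m=1+2/d$ | $\asymp(k\log k)^{-2/d}$ | density $\propto f^{d/(d+2)}$ | tends to $0$ |
| $m>1+2/d$ | $\asymp k^{1-m}$ | avoid part of the data | tends to $0$ |

*Table 1: The three regimes, for a density bounded above and below on a convex body.*

The FCM cost decays fastest in the regime where the method fails, so a small cost is no evidence of a good clustering. For tuning, the results suggest taking $m$ below $1+2/d$, where $d$ may be any upper bound on the intrinsic dimension.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 treat the two sides of the threshold. Section 6 works out two examples, and Section 7 concludes. We sketch the arguments in the main text and give complete proofs in the appendix.

## 2 Related work

**Choosing the fuzzifier.** The closest result is due to Yu et al. (2004). Let $\lambda_1\ge1/d$ be the top eigenvalue of the second moment matrix of the centered data, normalized to unit length. They showed that placing all centers at the mean is stable when $\lambda_1<1/2$ and $m>1/(1-2\lambda_1)$. This test is silent when $d\le2$, when $m<d/(d-2)$, and whenever $\lambda_1\ge1/2$. Our negative result applies for all $m>1+2/d$, with no spectral condition. Costa and Thompson (2026) give a related stability analysis for kernel relational clustering.

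Empirical rules based on merging centers appear in Schwämmle and Jensen (2010) and in Tiwari and Rathore (2026). The latter arrive at $m\approx1.03$–$1.05$ for embedding datasets. Winkler et al. (2011) studied the failure in high dimensions. We recall the value $1+2/d$ being suggested there as a rule of thumb, and claim no credit for the formula. We know of no earlier proof that it is a threshold.

**Guarantees for fuzzy clustering.** For fixed $k$, sample solutions approach population solutions (Sabin, 1987), which leaves open whether the latter are any good. The FCM and $k$-means costs differ by a factor of at most $k^{m-1}$ (see Blömer et al., 2015). For optimal centers and regular densities, we replace the resulting approximation factor by a constant when $m<1+2/d$. Up to normalization, $J_\mu$ is also the objective of $k$-harmonic means for $\beta=2$ (Zhang et al., 1999), and of power $k$-means with power $-\beta/2$ (Xu and Lange, 2019).

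**Singular kernels.** Devroye et al. (1998) proved consistency of the Nadaraya–Watson interpolator at $\beta=d$, and Barzilai et al. (2025) analyzed $\beta\ne d$. Their points are i.i.d., and the negative result of the latter is for a constructed distribution. Our points are chosen by an optimizer, and our negative result holds for every bounded density with finite variance.

A transition at $\beta=d$ also occurs for minimal Riesz energy (Hardin and Saff, 2005) and for polarization, which maximizes the minimum of a potential (Erdélyi and Saff, 2013; Borodachov et al., 2018). Those objectives differ from Eq. (1). We borrow subdivision and tail arguments from quantization theory (Graf and Luschgy, 2000), and exchange arguments in the spirit of Gruber (2004).

## 3 Preliminaries

**Notation.** We write $B(x,r)$ for a closed ball, $|A|$ for volume, and $\omega_d:=|B(0,1)|$. We set $a:=m-1=2/\beta$, so that $\beta m=\beta+2$. For centers $Z$ and a measure $\nu$, define

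$$
U_Z(x):=\sum_j\|x-z_j\|^{-\beta},\qquad \varphi_Z:=U_Z^{-1/\beta},\qquad U_\nu(x):=\int\|x-z\|^{-\beta}d\nu(z).
$$

Thus $J_\mu(Z)=\int U_Z^{-a}d\mu=\int\varphi_Z^2d\mu$. At a center we have $\varphi_Z=0$, and membership is shared equally among the centers located there. We let $\nu_Z:=\frac1k\sum_j\delta_{z_j}$. Positive constants $c,C$ may depend on $d,m,\mu$, but never on $k$ or $n$.

**Setting.** Let $\mu_n$ be the empirical measure of the first $n$ points of an i.i.d. sequence from $\mu$. We denote by $\hat Z=\hat Z_{n,k}$ any minimizer of $J_{\mu_n}$ over $k$ centers, with repetitions allowed. We permit $n=\infty$, with $\mu_\infty:=\mu$, in which case upper bounds on $k$ in terms of $n$ are void. The following is assumed throughout.

**Assumption 3.1.** $\int\|x\|^2d\mu(x)<\infty$.

**Types of behavior.** We say that FCM is:

- *consistent* if $D_\mu(\hat Z)\to0$ almost surely as $\min(k,n)\to\infty$;
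- *rate-optimal*, for a range of $k$, if $D_\mu(\hat Z)\le C\min_ZD_\mu(Z)$ in that range;
- *catastrophic* if there are $c,\theta>0$ such that, almost surely, $D_\mu(\hat Z)\ge c$ for all large $n$ and all $k\le\theta n$.

The last definition needs a restriction on $k$, because $k\ge n$ centers simply memorize the sample.

## 4 Consistent clustering

We begin with small fuzzifiers. Say that $\mu$ has *intrinsic dimension at most $d_0$* if it is carried by countably many Lipschitz images of $\mathbb R^{d_0}$. This always holds with $d_0=d$, and it holds for data on a $d_0$-dimensional submanifold.

**Theorem 4.1.** *If $\mu$ has intrinsic dimension at most $d_0$ and $m\le1+2/d_0$, then FCM is consistent.*

Strictly below the threshold, softness costs only a constant factor.

**Theorem 4.2.** *Let $m<1+2/d$, and let $\mu$ have a density that is bounded above and below on a convex body $\Omega$ and vanishes outside it. There are $c,C,\theta>0$ such that almost surely, for all large $n$ and all $k\le\theta n/\log n$,*

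$$
\min_j\|x-\hat z_j\|\le Ck^{-1/d}\quad\text{and}\quad\max_ju_j(x)\ge c\qquad\text{for all }x\in\Omega .
$$

*In particular, FCM is rate-optimal in this range.*

We also obtain a counterpart of Theorem 1.1. Let $N_k:=k$ if $\beta>d$, and $N_k:=k\log k$ if $\beta=d$.

**Theorem 4.3.** *Let $m\le1+2/d$ and let $\mu$ have a density $f$. Suppose that either*

*(a) $n=\infty$ and $\int\|x\|^{2+\delta}d\mu<\infty$ for some $\delta>0$, or*

*(b) $\mu$ has compact support and $k=k(n)$ satisfies $N_k=o(n)$.*

*Then as $k\to\infty$, almost surely,*

$$
N_k^{2/d}J_{\mu_n}(\hat Z)\to Q\cdot\Big(\int f^{\frac d{d+2}}\Big)^{\frac{d+2}d},
$$

*and $\nu_{\hat Z}$ converges weakly to the distribution with density $g^*\propto f^{d/(d+2)}$. The constant $Q\in(0,\infty)$ depends only on $m$ and $d$, and equals $\omega_d^{-2/d}$ when $m=1+2/d$.*

Thus, up to and including the threshold, the limiting distribution of the centers does not depend on $m$.

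*Proof sketch of Theorems 4.1–4.3.* For a grid of $k$ centers,

$$
U_Z(x)\gtrsim\sum_{j\le k}(k/j)^{\beta/d}\asymp N_k^{\beta/d}\gg k .
$$

In contrast, $U_Z(x)=O(k)$ at a fixed distance from all centers. Leaving a region empty is therefore far from optimal, which gives consistency.

The same comparison localizes the problem. On a given cube, all distant centers together contribute less than an added grid of $o(k)$ centers. Different cubes are thus asymptotically independent, and centers with density $g$ cost at best $QN_k^{-2/d}\int fg^{-2/d}$. Hölder's inequality identifies the best $g$.

For Theorem 4.2, moving one center at a time shows that $U_{\hat Z}\gtrsim k^{\beta/d}$ throughout $\Omega$, and that every center is useful. When $\beta>d$, a center is useful only within distance $O(k^{-1/d})$, so boundedly many centers can share a ball of that radius. The lower bound on $U_{\hat Z}$ must then come from a nearby center. ∎

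## 5 Catastrophic clustering

We now take $\beta<d$. Here the limit is described by a convex problem over probability measures $\nu$:

$$
G(\nu):=\int U_\nu^{-a}d\mu,\qquad\lambda:=\inf_\nu G(\nu).\tag{2}
$$

We will show that the infimum is attained, and that all minimizers $\nu^*$ have the same potential $\mu$-almost everywhere. We may therefore define

$$
V(z):=\int U_{\nu^*}(x)^{-m}\|x-z\|^{-\beta}d\mu(x),\qquad K:=\operatorname*{argmax}_{z\in\mathbb R^d}V(z).\tag{3}
$$

**Theorem 5.1.** *Let $m>1+2/d$, and let $\mu$ have a bounded density. Then FCM is catastrophic. More precisely:*

1. *Almost surely, $k^{m-1}J_{\mu_n}(\hat Z)\to\lambda\in(0,\infty)$ as $k\to\infty$ with $k/n\to0$.*
2. *For every compact set $F$ disjoint from $K$ there is $\theta>0$ such that almost surely, for all large $n$ and all $1/\theta\le k\le\theta n$, no center of $\hat Z$ lies in $F$.*
3. *The set $K$ is closed and $\mu(K)<1$. If $d\ge3$ and $m\ge d/(d-2)$, then $\mu(K)=0$.*

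Together, Theorems 4.1 and 5.1 show that for each bounded density, consistency is equivalent to $m\le1+2/d$. For $m=2$ and $d\ge4$, the centers can accumulate only on a set of probability zero.

Under a slightly stronger condition on $m$, the failure extends to every fixed point of the usual alternating algorithm. A fixed point is a configuration satisfying $z_j=\int xu_j^md\mu\big/\int u_j^md\mu$ for all $j$.

**Theorem 5.2.** *Let $d\ge2$ and $m>1+2/(d-1)$, and let $\mu$ have a bounded, compactly supported density. There is $c>0$ such that $D_\mu(Z)\ge c$ for every $k$ and every fixed point $Z$.*

**Remark 5.3.** If $\mu$ has a bounded density on a $d_0$-dimensional affine subspace, then for $k<n$ the optimal centers lie in that subspace (Lemma A.1). Theorem 5.1 then applies with $d_0$ in place of $d$, so the dependence on $d_0$ in Theorem 4.1 is sharp.

**Remark 5.4.** The last column of Table 1 follows from $\max_ju_j(x)=(\varphi_Z(x)/\operatorname{dist}(x,Z))^\beta$. For $\beta\le d$, population minimizers satisfy $\int\varphi_Z^2d\mu=o(k^{-2/d})$. On the other hand, $\operatorname{dist}(x,Z)\ge\varepsilon k^{-1/d}$ outside a set of probability $C\varepsilon^d$. Hence the largest membership tends to zero in probability.

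*Proof sketch of Theorem 5.1.* The kernel is now locally integrable, so nearby centers do not dominate. Consequently $k^aJ_{\mu_n}(Z)\approx G(\nu)$ whenever $\nu_Z\approx\nu$. Inserting one center at $z$ lowers this quantity by about $aV(z)/k$. A center away from $K$ could therefore be moved at a profit.

It remains to show that $V$ cannot be maximal on the whole support of $\mu$. If $\beta\le d-2$, then $\Delta V<0$ almost everywhere on the data, which rules this out. Otherwise, let $s=(d-\beta)/2$ and suppose that $V$ is maximal at a point where an empty ball touches the support. Since the density is bounded, the average deficit of $V$ at distance $t$ from that point is $O(t^{2s})$. A fractional Hopf lemma shows that it is $\Omega(t^s)$, a contradiction for small $t$. ∎

## 6 Examples

We illustrate the catastrophic regime with two explicit computations.

**Spherically symmetric data.** Let $\mu$ be rotation invariant, for instance a standard Gaussian, with $d\ge3$ and $m\ge d/(d-2)$. Then $\|\cdot\|^{-\beta}$ is superharmonic. The average of $\|x-z\|^{-\beta}$ over rotations of $x$ equals its average over rotations of $z$, and is therefore at most $\|x\|^{-\beta}$. Jensen's inequality on each sphere gives

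$$
J_\mu(Z)\ge k^{-a}\int\|x\|^2d\mu .
$$

Equality holds when all centers are at the origin. Total collapse is thus a *global* optimum for every $k$.

**A missed cluster.** Let $\beta<d$ and

$$
\mu=(1-\varepsilon)\operatorname{Unif}(B(0,1))+\varepsilon\operatorname{Unif}(B(10e_1,1)).
$$

The average of $\|x-z\|^{-\beta}$ over a unit ball is at most $M:=d/(d-\beta)$. By Jensen's inequality,

$$
b:=\int_{B(0,1)}U_{\nu^*}^{-m}d\mu\ge(1-\varepsilon)M^{-m}.
$$

We may take $\nu^*$ to be a limit of optimal centers. It is then supported in the convex hull of the data, so $U_{\nu^*}\ge12^{-\beta}$ there. Hence $V(0)\ge b$, while for $\|z\|\ge3$,

$$
V(z)\le2^{-\beta}b+\varepsilon12^{\beta+2}M .
$$

It follows that $K\subset\{\|z\|<3\}$ whenever $\frac{\varepsilon}{1-\varepsilon}<(1-2^{-\beta})12^{-\beta-2}M^{-m-1}$. This condition does not involve $k$. By Theorem 5.1, the smaller cluster receives no center for any $1/\theta\le k\le\theta n$, although it is well separated and has constant mass.

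## 7 Discussion

We showed that FCM represents a bounded density in the limit of many centers exactly when $m\le1+2/d$, and found the asymptotics of its cost for every $m$. The threshold has the same cause as the one for Nadaraya–Watson interpolation: it marks the point where nearby terms stop dominating a sum of inverse distances.

Our results do not select the best $m$ for a given small $k$, and the constants in Theorem 5.1 are not explicit in general. Apart from Theorem 5.2, they concern global minimizers. We also leave open whether FCM is rate-optimal at $m=1+2/d$ itself.

## References

- D. Barzilai, G. Kornowski, O. Shamir. Beyond benign overfitting in Nadaraya-Watson interpolators. arXiv:2502.07480, 2025.
- J. Bezdek. *Pattern Recognition with Fuzzy Objective Function Algorithms*. Plenum, 1981.
- J. Blömer, S. Brauer, K. Bujna. Complexity and approximation of the fuzzy K-means problem. arXiv:1512.05947, 2015.
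- R. Blumenthal, R. Getoor, D. Ray. On the distribution of first hits for the symmetric stable processes. *Trans. AMS*, 1961.
- S. Borodachov, D. Hardin, A. Reznikov, E. Saff. Optimal discrete measures for Riesz potentials. *Trans. AMS*, 2018.
- J. Bucklew, G. Wise. Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inf. Theory*, 1982.
- E. Costa, J. Thompson. Spectrally tuned bandwidth selection for kernel fuzzy relational clustering. arXiv:2607.03117, 2026.
- L. Devroye, L. Györfi, A. Krzyżak. The Hilbert kernel regression estimate. *J. Multivariate Anal.*, 1998.
- J. Dunn. A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *J. Cybernetics*, 1973.
- T. Erdélyi, E. Saff. Riesz polarization inequalities in higher dimensions. *J. Approx. Theory*, 2013.
- D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
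- S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- P. Gruber. Optimum quantization and its applications. *Adv. Math.*, 2004.
- D. Hardin, E. Saff. Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. *Adv. Math.*, 2005.
- R. Hathaway, J. Bezdek. Optimization of clustering criteria by reformulation. *IEEE Trans. Fuzzy Syst.*, 1995.
- N. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.
- N. Pal, J. Bezdek. On cluster validity for the fuzzy c-means model. *IEEE Trans. Fuzzy Syst.*, 1995.
- M. Sabin. Convergence and consistency of fuzzy c-means/ISODATA algorithms. *IEEE Trans. PAMI*, 1987.
- V. Schwämmle, O. Jensen. A simple and fast method to determine the parameters for fuzzy c-means cluster validation. arXiv:1004.1307, 2010.
- P. Tiwari, P. Rathore. Fuzzy e-means: Fuzzy c-means on large data with moving-average mini-batch updates. arXiv:2611.29241, 2026.
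- R. Winkler, F. Klawonn, R. Kruse. Fuzzy c-means in high dimensional spaces. *Int. J. Fuzzy Syst. Appl.*, 2011.
- J. Xu, K. Lange. Power k-means clustering. *ICML*, 2019.
- J. Yu, Q. Cheng, H. Huang. Analysis of the weighting exponent in the FCM. *IEEE Trans. Syst. Man Cybern. B*, 2004.
- P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory*, 1982.
- B. Zhang, M. Hsu, U. Dayal. K-harmonic means: A data clustering algorithm. HP Labs technical report, 1999.

## Appendix A: Notation and basic estimates

We write $\mathcal W_2$ for the quadratic Wasserstein distance. Convergence in $\mathcal W_2$ is equivalent to weak convergence together with uniform integrability of $\|x\|^2$. In particular, $\mathcal W_2(\mu_n,\mu)\to0$ almost surely. Vague convergence is tested against continuous functions vanishing at infinity. Every sequence of measures of bounded mass has a vaguely convergent subsequence.

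**Lemma A.1.**

1. *Adding a center does not increase $\varphi_Z$, and $k^{-a}\operatorname{dist}(x,Z)^2\le\varphi_Z(x)^2\le\operatorname{dist}(x,Z)^2$.*
2. *The function $\varphi_Z$ is $1$-Lipschitz.*
3. *Minimizers of $J_\mu$ exist. If the minimum is positive, their centers lie in every closed convex set carrying $\mu$.*

*Proof.* The first item is immediate. For the second, let $\Phi(t)=(\sum_jt_j^{-\beta})^{-1/\beta}$. Its partial derivatives satisfy $0\le\partial_j\Phi=(\Phi/t_j)^{\beta+1}\le(\Phi/t_j)^\beta$, and these upper bounds sum to one. So $\Phi$ is $1$-Lipschitz in the maximum norm.

For the third item, Fatou's lemma shows that $J_\mu$ is lower semicontinuous on the compact space $(\mathbb R^d\cup\{\infty\})^k$. Moving a center from infinity to a finite point does not increase it, so a finite minimizer exists. Finally, projecting an outside center onto the convex set strictly decreases $\varphi_Z$ at each point of the set where $\varphi_Z>0$. ∎

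For real $k\ge2^d$, the *$k$-grid* of a cube consists of the midpoints of its $L^d$ congruent subcubes, where $L=\lfloor k^{1/d}\rfloor$.

**Lemma A.2.** *If $\beta\ge d$, the $k$-grid $Z$ of a cube of side $\ell$ satisfies $\varphi_Z\le C\ell N_k^{-1/d}$ on that cube.*

*Proof.* For $j\le L^d$, each point lies in a block of $\lceil j^{1/d}\rceil^d$ subcubes. Its $j$th nearest center is therefore within $2\sqrt d\,\ell j^{1/d}/L$. Hence

$$
U_Z\ge c(L/\ell)^\beta\sum_{j\le L^d}j^{-\beta/d}\ge c\,\ell^{-\beta}N_k^{\beta/d}.\qquad∎
$$

**Lemma A.3.** *In each item below there are deterministic constants such that the claim holds almost surely for all large $n$.*

1. *If $\mu$ has a bounded density $f$ and $0<\gamma<d$, then $\mu_n(B(z,r))\le A(r^\gamma+1/n)$ for all $z$ and $r$.*
2. *Let $\mu$ be as in Theorem 4.2 and $r\ge r_n:=A(\log n/n)^{1/d}$. Then $\mu_n(B(z,r))\le Cr^d$ for all $z$. If also $z\in\Omega$ and $r\le\operatorname{diam}\Omega$, then $\mu_n(B(z,r))\ge cr^d$.*

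*Proof.* (1) Fix a dyadic $r\in[n^{-1/\gamma},1]$ and tile $\mathbb R^d$ by cubes of side $r$, with probabilities $p_i\le\|f\|_\infty r^d$. Let $T=\lceil A_0nr^\gamma\rceil$. For large $A_0$, the probability that some cube contains more than $T$ points is at most

$$
\sum_i\binom n{T+1}p_i^{T+1}\le\sum_inp_i\Big(\frac{enp_i}T\Big)^T\le n(r/2)^{(d-\gamma)T}.
$$

Considering $r\le n^{-1/(2\gamma)}$ and $r>n^{-1/(2\gamma)}$ separately gives $T\log(2/r)\ge cA_0\log n$. So the bound is at most $n^{-3}$ for large $A_0$. Sum over the $O(\log n)$ radii and apply Borel–Cantelli. Any radius $r\le1$ can be rounded up to one of these, of size at most $2\max(r,n^{-1/\gamma})$, and the ball then meets at most $3^d$ cubes. Radii $r>1$ are trivial.

(2) By convexity, $\mu(B(z,r))\asymp r^d$ for $z\in\Omega$ and $r\le8\operatorname{diam}\Omega$. Consider the balls with centers in an $(r_n/4)$-net of $\Omega$ and dyadic radii in $[r_n/4,8\operatorname{diam}\Omega]$. There are polynomially many. For large $A$, Chernoff's bound and Borel–Cantelli give $\mu_n(B)/\mu(B)\in[1/2,2]$ for all of them.

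For $r_n\le r\le\operatorname{diam}\Omega$, a ball of radius $r$ centered in $\Omega$ contains one of these with comparable radius. A ball of radius $r$ meeting $\Omega$ is contained in one with comparable radius. The remaining cases are trivial. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $T_i:\mathbb R^{d_0}\to\mathbb R^d$ be the Lipschitz maps whose images carry $\mu$. Let $\nu$ be a mixture, with positive weights, of the images of the standard Gaussian under the $T_i$. Since $\beta\ge d_0$, the function $\|\cdot\|^{-\beta}$ is not integrable near the origin of $\mathbb R^{d_0}$. Hence $U_\nu=\infty$ on each image.

By the strong law and Fubini's theorem, some realization $y_1,y_2,\dots$ of an i.i.d. sequence from $\nu$ satisfies

$$
\frac1l\sum_{j\le l}\|x-y_j\|^{-\beta}\to\infty\quad\text{for $\mu$-almost every }x .
$$

Let $Y_l$ consist of $y_1,\dots,y_l$ and $l$ copies of the origin. Then $l^a\varphi_{Y_l}(x)^2$ is at most $\|x\|^2$ and tends to zero $\mu$-almost everywhere. Given $\varepsilon>0$, dominated convergence provides $l$ with $(4l)^aJ_\mu(Y_l)<\varepsilon$. Almost surely, the same inequality holds for $\mu_n$ once $n$ is large.

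For $k\ge2l$, compare $\hat Z$ with $\lfloor k/2l\rfloor\ge k/4l$ copies of $Y_l$. By Lemma A.1,

$$
D_{\mu_n}(\hat Z)\le k^aJ_{\mu_n}(\hat Z)\le(4l)^aJ_{\mu_n}(Y_l)<\varepsilon .
$$

Distance to a set is $1$-Lipschitz, so $D_\mu(\hat Z)^{1/2}\le\varepsilon^{1/2}+\mathcal W_2(\mu_n,\mu)$. Let $\varepsilon\to0$ along a sequence. ∎

### B.2 Proof of Theorem 4.2

The case $k=1$ is trivial. Let $k\ge2$, $h=k^{-1/d}$, $\varphi=\varphi_{\hat Z}$ and $J=J_{\mu_n}(\hat Z)$, and write $z_j$ for the centers. We apply Lemma A.3(2) only at radii exceeding a fixed multiple of $h$, which is allowed when $\theta$ is small. Summing over dyadic annuli gives, for such radii,

$$
\int_{\|x-z\|>r}\|x-z\|^{-\beta}d\mu_n(x)\le Cr^{d-\beta}.\tag{4}
$$

*Size of the cost.* Covering $\Omega$ by $k$ balls of radius $Ch$ shows that $J\le Ch^2$. For a small constant $c_0$, the complement $E$ of $\bigcup_jB(z_j,c_0h)$ has $\mu_n(E)\ge1/2$. By Eq. (4), $\int_EU_{\hat Z}\,d\mu_n\le Ch^{-\beta}$, so Jensen's inequality gives $J\ge ch^2$. In particular, all centers lie in $\Omega$.

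*Removing a center.* Let $\varphi_{-j}$ be the function obtained by deleting $z_j$, and let $\Delta_j=\int(\varphi_{-j}^2-\varphi^2)d\mu_n$. Cover $\Omega$ by at most $k/2$ sets of diameter at most $C_0h$, where $C_0\ge2$. Call $j$ *crowded* if another center lies within $C_0h$ of $z_j$. At least $k/2$ indices are crowded. We claim that for crowded $j$,

$$
\varphi_{-j}^2-\varphi^2\le C(\varphi^2+h^2)u_j.\tag{5}
$$

Where $u_j\le1/2$, this follows from $\varphi_{-j}^2=\varphi^2(1-u_j)^{-a}$. Where $u_j>1/2$, it follows from

$$
\varphi_{-j}(x)\le\|x-z_j\|+C_0h\le2^{1/\beta}\varphi(x)+C_0h .
$$

Integrate Eq. (5) and sum over crowded indices, using $\sum_ju_j=1$. This yields an index $j$ with $\Delta_j\le Ch^2/k=Ch^{d+2}$.

*Reinserting a center.* Let $r=\max_\Omega\varphi$, attained at $z$, and note that $ch\le r\le\operatorname{diam}\Omega$. On $B(z,r/4)$ we have $\varphi_{-j}\ge\varphi\ge3r/4$. Adding a center at $z$ lowers this value to at most $r/4$. Since moving $z_j$ to $z$ cannot improve the cost,

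$$
\Delta_j\ge\tfrac12r^2\mu_n(B(z,r/4))\ge cr^{d+2}\quad\text{for every }j .
$$

Combined with the previous step, this gives

$$
\varphi\le Ch\ \text{ on }\Omega,\qquad\Delta_j\ge ch^{d+2}\ \text{ for every }j.\tag{6}
$$

*Counting nearby centers.* Suppose that a ball $B(y,h)$ contains $q\ge2$ centers. Each is crowded, so Eqs. (5) and (6) give $\int u_jd\mu_n\ge c_1h^d$ for each. On $\Omega$ we have $u_j(x)\le(Ch/\|x-z_j\|)^\beta$. By Eq. (4), the part of the integral outside $B(z_j,Th)$ is at most $CT^{d-\beta}h^d$. This is below $c_1h^d/2$ for a large constant $T$. Summing over the $q$ centers,

$$
qc_1h^d/2\le\mu_n\big(B(y,(T+1)h)\big)\le Ch^d .
$$

Thus every ball of radius $h$ contains at most $C$ centers.

*Putting it together.* Let $x\in\Omega$ and $\rho=\operatorname{dist}(x,\hat Z)$. If $\rho\ge h$, counting centers in dyadic annuli gives $U_{\hat Z}(x)\le Ch^{-d}\rho^{d-\beta}$. Eq. (6) gives $U_{\hat Z}(x)\ge ch^{-\beta}$. Therefore $\rho\le Ch$.

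For $\rho>0$, the same counting gives $U_{\hat Z}(x)\le C\rho^{-\beta}+Ch^{-\beta}\le C\rho^{-\beta}$, so the nearest center has membership at least $c$. For $\rho=0$, membership is shared among at most $C$ centers. Finally, $k$ balls of radius $c_0h$ have $\mu$-mass at most $1/2$, so $\min_ZD_\mu(Z)\ge ch^2$. This proves rate-optimality. ∎

### B.3 Proof of Theorem 4.3

Let $e_k$ be the minimum of $\int_{[0,1]^d}\varphi_Z^2dx$ over $k$ centers. By scaling, the corresponding minimum for a cube $A$ is $|A|^{1+2/d}e_k$.

**Lemma B.1.** *$N_k^{2/d}e_k$ converges to a limit $Q\in(0,\infty)$, and $Q=\omega_d^{-2/d}$ if $\beta=d$.*

*Proof.* Fix $t\in(0,1)$ and define $\rho$ by $k\omega_d\rho^d=t$. Let $E$ be the unit cube with the balls $B(z_j,\rho)$ removed. By Jensen's inequality,

$$
\int_E\varphi_Z^2\ge(1-t)^{1+a}\Big(\int_EU_Z\Big)^{-a}.\tag{7}
$$

Suppose $\beta>d$. Then $\int_EU_Z\le Ck\rho^{d-\beta}$, so $e_k\ge ck^{-2/d}$. Placing a scaled optimal configuration in each of $L^d$ subcubes gives $e_{kL^d}\le L^{-2}e_k$. Since $e_k$ is nonincreasing, $\limsup_ll^{2/d}e_l\le k^{2/d}e_k$ for every $k$. The limit therefore exists and is positive.

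Suppose $\beta=d$, so that $a=2/d$. Then

$$
\int_EU_Z\le k\big(1+d\omega_d\log(1/\rho)\big)=(1+o(1))\omega_dN_k .
$$

Letting $k\to\infty$ and then $t\to0$ in Eq. (7) gives the lower bound. For the upper bound, take the $k$-grid. At each interior point $x$,

$$
U_Z(x)\ge L^d\int_{[0,1]^d}\big(\|x-y\|+\sqrt d/L\big)^{-d}dy=(1+o(1))\omega_dN_k .
$$

By Lemma A.2, $N_k^{2/d}\varphi_Z^2$ is uniformly bounded, so the reverse Fatou lemma concludes the proof. ∎

**Lemma B.2** (Locality). *Let $Z_k$ have at most $2k$ centers, and suppose that $\frac1k\sum_{z\in Z_k}\delta_z\to\nu$ vaguely along a sequence $k\to\infty$. Then for every closed cube $A$,*

$$
\liminf N_k^{2/d}\int_A\varphi_{Z_k}^2dx\ge Q|A|^{1+2/d}\nu(A)^{-2/d}.
$$

*Proof.* Let $A_\eta$ be the closed $\eta$-neighborhood of $A$. On $A$, the centers outside $A_\eta$ contribute at most $2k\eta^{-\beta}$ to $U_{Z_k}$. By Lemma A.2, the $\eta k$-grid of $A$ contributes at least a constant multiple of $N_k^{\beta/d}$, which is eventually larger. Replacing the distant centers by this grid therefore does not increase $\varphi$ on $A$.

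For large $k$, the new configuration has at most $tk$ centers, where $t=\nu(A_\eta)+2\eta$. So the integral is at least $|A|^{1+2/d}e_{\lceil tk\rceil}$. Apply Lemma B.1, use $N_{\lceil tk\rceil}/N_k\to t$, and let $\eta\to0$. ∎

**Lemma B.3.** *For $\delta>0$ and large $k$, there is a configuration $Y_k$ of at most $k$ centers such that $\varphi_{Y_k}(x)^2\le C_\delta N_k^{-2/d}(1+\|x\|)^{2+\delta}$ for all $x$.*

*Proof.* Let $\xi=\delta d/8$. Place one center at the origin. For each $j\ge0$ with $2^{\xi j}\le\sqrt k$, add the $\frac12(1-2^{-\xi})2^{-\xi j}k$-grid of $[-2^j,2^j]^d$. This uses at most $k/2+1$ centers.

Given $x$, let $j\ge0$ be minimal with $x\in[-2^j,2^j]^d$. If $2^{\xi j}\le\sqrt k$, Lemma A.2 gives $\varphi^2\le C4^j(2^{-\xi j}N_k)^{-2/d}$. Otherwise $\varphi^2\le\|x\|^2$ and $N_k\le k^2\le2^{4\xi j}$. In both cases the claim follows from $2^j\le2(1+\|x\|)$. ∎

We now prove the theorem, first in case (a). Let $p=d/(d+2)$ and $\|f\|_p=(\int f^p)^{1/p}$. Hölder's inequality gives

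$$
\|f\|_p\le\Big(\int fg^{-2/d}\Big)\Big(\int g\Big)^{2/d}\tag{8}
$$

for nonnegative $f,g$ whenever both integrals are finite. Choosing $g=(1+\|x\|)^{-d-\delta d/2}$ shows that $\|f\|_p\le C\int f(1+\|x\|)^{2+\delta}<\infty$.

*Upper bound.* Fix $\varepsilon,\eta\in(0,1)$. Choose $\tilde f=\sum_ib_i\mathbf 1_{A_i}$, with finitely many nonoverlapping cubes and $b_i>0$, such that $\int|f-\tilde f|(1+\|x\|)^{2+\delta}\le\eta$. Let $t_i\propto|A_i|b_i^p$ sum to one. Take the union of $Y_{\lfloor\varepsilon k\rfloor}$ and an optimal configuration of $\lfloor(1-\varepsilon)t_ik\rfloor$ centers for each $A_i$. Lemmas B.1 and B.3 give

$$
\limsup N_k^{2/d}\min_ZJ_\mu(Z)\le(1-\varepsilon)^{-2/d}Q\|\tilde f\|_p+C\varepsilon^{-2/d}\eta .
$$

Moreover, $\int\tilde f^p\le\int f^p+\int|f-\tilde f|^p\le\int f^p+C\eta^p$. Letting $\eta\to0$ and then $\varepsilon\to0$ bounds the limit superior by $Q\|f\|_p$.

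*Lower bound.* Take any subsequence along which $N_k^{2/d}J_\mu(\hat Z)\to\Lambda$ and $\nu_{\hat Z}\to\nu$ vaguely. Let $g$ be the density of the absolutely continuous part of $\nu$, so that $\int g\le1$.

Fix a cube $\Omega$ and $\varepsilon\in(0,1)$, and let $Z'$ be $\hat Z$ together with the $\varepsilon k$-grid of $\Omega$. The functions $N_k^{2/d}\varphi_{Z'}^2$ are uniformly bounded on $\Omega$. Along a further subsequence they converge weak-$*$ in $L^\infty(\Omega)$ to some $\psi$. By Lemma B.2, every closed cube $A\subset\Omega$ satisfies

$$
\frac1{|A|}\int_A\psi\ge Q\Big(\frac{\nu(A)}{|A|}+\frac\varepsilon{|\Omega|}\Big)^{-2/d}.
$$

Lebesgue's differentiation theorem gives $\psi\ge Q(g+\varepsilon/|\Omega|)^{-2/d}$ almost everywhere on $\Omega$. Since $\varphi_{\hat Z}\ge\varphi_{Z'}$, we have $\Lambda\ge\int_\Omega f\psi$. Letting $\varepsilon\to0$ and $\Omega\uparrow\mathbb R^d$, and using the upper bound and Eq. (8),

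$$
Q\|f\|_p\ge\Lambda\ge Q\int fg^{-2/d}\ge Q\|f\|_p .
$$

Equality throughout forces $\int g=1$ and equality in Hölder's inequality. Hence $g=g^*$ and $\nu=g^*dx$. This holds for every such subsequence, and vague convergence to a probability measure is weak convergence. Case (a) follows.

*Case (b).* Fix a cube $\Omega$ containing the support. Since $N_k=o(n)$, we can partition $\Omega$ into $q_n=o(n)$ cubes $A_i$ of side $o(N_k^{-1/d})$. The sum $\sum_i|\mu_n(A_i)-\mu(A_i)|$ has expectation at most $\sqrt{q_n/n}$, and changes by at most $2/n$ when one sample changes. By McDiarmid's inequality and Borel–Cantelli, it tends to zero almost surely.

Consider any configurations with $\varphi_Z=O(N_k^{-1/d})$ on $\Omega$. Since $\varphi_Z$ is $1$-Lipschitz, $\varphi_Z^2$ varies by $o(N_k^{-2/d})$ on each $A_i$. Therefore

$$
|J_{\mu_n}(Z)-J_\mu(Z)|=o(N_k^{-2/d}).
$$

This applies to the competitor in the upper bound, which contains $Y_{\lfloor\varepsilon k\rfloor}$. It also applies to $Z'$ in the lower bound, where $J_{\mu_n}(\hat Z)\ge J_{\mu_n}(Z')$. Both arguments thus hold for $J_{\mu_n}(\hat Z)$, with $\Omega$ kept fixed. ∎

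## Appendix C: Proofs for Section 5

Throughout, $\beta<d$ and $\mu$ has a bounded density $f$. Thus

$$
M:=\sup_z\int\|x-z\|^{-\beta}d\mu(x)<\infty .
$$

Every probability measure $\nu$ satisfies $\int U_\nu d\mu\le M$. By Jensen's inequality, $M^{-a}\le\lambda\le G(\delta_0)<\infty$.

Fix $\gamma\in(\beta,d)$ and the constant $A$ of Lemma A.3(1), enlarged so that $\mu(B(z,r))\le Ar^\gamma$. Call a sequence of probability measures and integers $(\pi_l,k_l)$ *admissible* if $k_l\to\infty$, $\mathcal W_2(\pi_l,\mu)\to0$, and for some $\varepsilon_l\to0$,

$$
\pi_l(B(z,r))\le Ar^\gamma+\varepsilon_l/k_l\quad\text{for all }z,r .
$$

Almost surely, every sequence $(\mu_n,k)$ with $k\to\infty$ and $k/n\to0$ is admissible. We write $k$ for $k_l$. Integrating over level sets gives

$$
\int_{B(z,r)}\min\{k,\|x-z\|^{-\beta}\}d\pi_l(x)\le\varepsilon_l+A\int_0^\infty\min\{r,t^{-1/\beta}\}^\gamma dt\le\varepsilon_l+Cr^{\gamma-\beta}.\tag{9}
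$$

### C.1 The limiting problem

**Lemma C.1.** *Let $(\pi_l,k_l)$ be admissible, and let $Z_l$ have at most $k$ centers. Suppose that $\nu_l:=\frac1k\sum_{z\in Z_l}\delta_z\to\nu$ vaguely, and put $S_l=U_{\nu_l}$.*

1. *If $\nu=0$, then $\int S_l^{-a}d\pi_l\to\infty$.*
2. *If $\nu\ne0$, there is $b>0$ such that $U_\nu$ and $S_l$, for large $l$, are at least $b(1+\|x\|)^{-\beta}$. Moreover, for any $q>0$ and any continuous $\chi$ with $0\le\chi(x)\le C(1+\|x\|)^{2-\beta q}$,*
$$\int\chi S_l^{-q}d\pi_l\to\int\chi U_\nu^{-q}d\mu .$$

*Proof.* We first show that for continuous, compactly supported $\psi$ on $\mathbb R^d\times[0,\infty]$,

$$
\int\psi(x,S_l(x))d\pi_l\to\int\psi(x,U_\nu(x))d\mu.\tag{10}
$$

Let $S_l^r$ and $U_\nu^r$ be the potentials with the truncated kernel $\max\{\|x-z\|,r\}^{-\beta}$. This kernel is Lipschitz and vanishes at infinity, so $S_l^r\to U_\nu^r$ locally uniformly. Hence Eq. (10) holds for the truncated potentials. By Eq. (9),

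$$
\int\min\{1,S_l-S_l^r\}d\pi_l\le\frac1k\sum_{z\in Z_l}\int_{B(z,r)}\min\{k,\|x-z\|^{-\beta}\}d\pi_l\le\varepsilon_l+Cr^{\gamma-\beta}.
$$

Uniform continuity gives $|\psi(x,S_l)-\psi(x,S_l^r)|\le\eta+C_\eta\min\{1,S_l-S_l^r\}$ for each $\eta>0$. Also, $U_\nu^r\uparrow U_\nu$ as $r\downarrow0$. Letting $l\to\infty$, $r\to0$ and $\eta\to0$, in that order, proves Eq. (10).

Let $\zeta$ be a continuous cutoff with compact support that equals one on a large ball. For the first item, take $\psi=\zeta(x)\min\{t^{-a},T\}$ and let $T\to\infty$.

For the second item, some bounded open ball has positive $\nu$-mass, and its $\nu_l$-mass is eventually bounded below. This gives $b$. Now apply Eq. (10) to

$$
\psi(x,t)=\zeta(x)\chi(x)\max\{t,b(1+\|x\|)^{-\beta}\}^{-q}.
$$

The remaining integrands are at most $C(1-\zeta)(1+\|x\|)^2$. Their integrals are uniformly small by $\mathcal W_2$-convergence. ∎

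**Lemma C.2.** *Let $(\pi_l,k_l)$ be admissible, and let $Z_l$ minimize $J_{\pi_l}$ over $k$ centers. Then $k^aJ_{\pi_l}(Z_l)\to\lambda$, and every vague limit point of $\nu_{Z_l}$ is a probability measure minimizing $G$. All minimizers of $G$ have the same potential $\mu$-almost everywhere.*

*Proof.* Any probability measure $\nu'$ is a weak limit of empirical measures of $k$ points. Lemma C.1 with $q=a$ and $\chi=1$ then gives $\limsup k^aJ_{\pi_l}(Z_l)\le G(\nu')$. So the limit superior is at most $\lambda$.

Let $\nu$ be a vague limit point of $\nu_{Z_l}$. By the same lemma, $\nu\ne0$ and the scaled costs converge to $G(\nu)\le\lambda$ along the subsequence. Homogeneity gives $G(\nu)\ge\nu(\mathbb R^d)^{-a}\lambda$. Hence $\nu$ has mass one and $G(\nu)=\lambda$.

The last claim follows by averaging two minimizers, since $t\mapsto t^{-a}$ is strictly convex and potentials are finite $\mu$-almost everywhere. ∎

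This proves item 1 of Theorem 5.1, and shows that $V$ is well defined. Write $V(z)=\int w(x)\|x-z\|^{-\beta}dx$, where $w:=fU_{\nu^*}^{-m}$. We have

$$
w\le Cf(1+\|x\|)^{\beta+2},\qquad w>0\quad\mu\text{-almost everywhere}.
$$

Thus $w$ is locally bounded and $\int w(1+\|x\|)^{-\beta}dx<\infty$. Near any point, $V$ is the potential of a bounded, compactly supported function plus a smooth remainder. In particular, $V$ is finite and continuous, and $K$ is closed.

### C.2 Locating every center

**Lemma C.3.** *In the setting of Lemma C.2, if $z_l\in Z_l$ and $z_l\to z^*$ along a subsequence, then $z^*\in K$.*

*Proof.* Pass to a further subsequence along which $\nu_{Z_l}$ converges to a minimizer $\nu^*$. Delete the center $z_l$, and let $S_l$ be the potential of the remaining centers divided by $k$. Lemma C.1 applies to $S_l$, with the same limit $\nu^*$.

After reinserting the center at $y$, the cost multiplied by $k^a$ equals $\int S_l^{-a}d\pi_l-H_l(y)/k$, where

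$$
H_l(y):=\int k\Big[S_l^{-a}-\big(S_l+k^{-1}\|x-y\|^{-\beta}\big)^{-a}\Big]d\pi_l(x).
$$

Optimality gives $H_l(z_l)\ge H_l(y)$ for all $y$. It therefore suffices to prove that $y_l\to y$ implies $H_l(y_l)\to aV(y)$.

Let $t=\|x-y_l\|^{-\beta}$. The integrand lies between $0$ and $\min\{kS_l^{-a},aS_l^{-m}t\}$. Fix $r\in(0,1)$, and a continuous $\zeta_r$ with values in $[0,1]$ that vanishes on $B(y,r)$ and equals one outside $B(y,2r)$.

On $B(y,2r)$, the function $S_l$ is bounded below independently of $r$, so the integrand is at most $C\min\{k,t\}$. By Eq. (9), applied to $B(y_l,3r)$, the part of the integral weighted by $1-\zeta_r$ is at most $Cr^{\gamma-\beta}+o(1)$.

Outside $B(y,r)$, for large $l$, we have $t\le C_r(1+\|x\|)^{-\beta}\le C_r'S_l$. There the integrand equals $(1+o(1))aS_l^{-m}\|x-y\|^{-\beta}$, uniformly in $x$. Apply Lemma C.1 with $q=m$ and $\chi=\zeta_r\|x-y\|^{-\beta}$, which is allowed since $2-\beta m=-\beta$. The part weighted by $\zeta_r$ converges to

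$$
a\int\zeta_r(x)w(x)\|x-y\|^{-\beta}dx .
$$

Letting $r\to0$ completes the proof. ∎

The limit measures in Lemma C.2 are nonzero, so centers do have accumulation points. Hence $K$ is nonempty and $V$ attains its maximum.

To prove item 2 of Theorem 5.1, fix a compact $F$ disjoint from $K$. We claim that for some $\theta>0$, no minimizer of $J_\pi$ has a center in $F$ whenever

$$
k\ge1/\theta,\qquad\mathcal W_2(\pi,\mu)\le\theta,\qquad\pi(B(z,r))\le Ar^\gamma+A\theta/k\ \text{ for all }z,r .
$$

Otherwise, counterexamples with $\theta\to0$ would form an admissible sequence whose centers accumulate in $F$, contradicting Lemma C.3. By Lemma A.3, $\pi=\mu_n$ almost surely meets these conditions for all large $n$ and all $1/\theta\le k\le\theta n$.

### C.3 The set $K$ misses part of the data

We now prove item 3. Note that for $d\ge3$, the condition $m\ge d/(d-2)$ is equivalent to $\beta\le d-2$.

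*The case $\beta\le d-2$.* If $\beta<d-2$, the second derivatives of the kernel are locally integrable. So $V$ is $C^2$ and

$$
\Delta V(z)=-\beta(d-2-\beta)\int w(x)\|x-z\|^{-\beta-2}dx<0 .
$$

If $\beta=d-2$, then $V$ is a Newtonian potential. It lies in $W^{2,2}_{\rm loc}$ and satisfies $\Delta V=-c_dw$ almost everywhere, with $c_d>0$ (Gilbarg and Trudinger, 2001, Theorem 9.9). In both cases $\Delta V<0$ holds $\mu$-almost everywhere.

The gradient of a Sobolev function vanishes almost everywhere on each level set (ibid., Lemma 7.7). Applying this to $V$ and then to its partial derivatives gives $\Delta V=0$ almost everywhere on $K$. Hence $\mu(K)=0$.

*The case $d-2<\beta<d$.* Let $s=(d-\beta)/2\in(0,1)$. We use the following classical formula of M. Riesz.

**Lemma C.4** (see Landkof, 1972; Blumenthal et al., 1961). *Let $0<s<1$ and $\beta=d-2s>0$. For $y$ in the interior of $B=B(o,R)$, the function*

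$$
P_B(y,v)=c_{d,s}\Big(\frac{R^2-\|y-o\|^2}{\|v-o\|^2-R^2}\Big)^s\|v-y\|^{-d},\qquad v\notin B,
$$

*is a probability density in $v$. For every $x$, we have $\int P_B(y,v)\|v-x\|^{-\beta}dv\le\|y-x\|^{-\beta}$, with equality if $x\notin B$.*

Let $\Psi:=\max V-V\ge0$. Integrating the lemma against $w(x)dx$ gives

$$
\Psi(y)\le\int P_B(y,v)\Psi(v)dv\le\Psi(y)+\int_Bw(x)\|x-y\|^{-\beta}dx.\tag{11}
$$

First, $V$ is not constant. For $B=B(0,R)$, the integral $\int P_B(0,v)\|v-x\|^{-\beta}dv$ is at most $\|x\|^{-\beta}$, and it is at most $(R-\|x\|)^{-\beta}$ when $R>\|x\|$. By dominated convergence, $\int P_B(0,v)V(v)dv\to0$ as $R\to\infty$, whereas $V(0)>0$.

Suppose now that $\mu(K)=1$, so that $\operatorname{supp}\mu\subset K\ne\mathbb R^d$. Pick $o\notin\operatorname{supp}\mu$ and a nearest point $x_0\in\operatorname{supp}\mu$. Let $R=\|x_0-o\|$ and $B=B(o,R)$. Since $w=0$ almost everywhere on $B$, Eq. (11) gives $\Psi(y)=\int P_B(y,v)\Psi(v)dv$ inside $B$. The continuous function $\Psi$ cannot vanish identically outside $B$, since it would then vanish everywhere. Using $\|v-y\|\le2\|v-o\|$ in the formula for $P_B$, we obtain

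$$
\Psi(y)\ge c(R-\|y-o\|)^s\quad\text{for all }y\in B.\tag{12}
$$

Next, apply Eq. (11) to $B_t=B(x_0,t)$ and $y=x_0$, for $t<R/3$. As $\Psi(x_0)=0$ and $w$ is locally bounded,

$$
\int P_{B_t}(x_0,v)\Psi(v)dv\le Ct^{d-\beta}=Ct^{2s}.
$$

Consider the ball of radius $t$ around $x_0+3t(o-x_0)/R$. Its points satisfy $2t\le\|v-x_0\|\le4t$, so $P_{B_t}(x_0,v)\ge ct^{-d}$. They also satisfy $\|v-o\|\le R-2t$, so $\Psi(v)\ge ct^s$ by Eq. (12). The last integral is therefore at least $ct^s$. This is a contradiction for small $t$, and item 3 follows.

*Completing the proof of Theorem 5.1.* Choose $x\in\operatorname{supp}\mu\setminus K$ and $r>0$ such that $F=B(x,2r)$ is disjoint from $K$. By item 2,

$$
D_\mu(\hat Z)\ge r^2\mu(B(x,r))>0\qquad\text{for }1/\theta\le k\le\theta n .
$$

For $k<1/\theta$, boundedness of $f$ gives $D_\mu(\hat Z)\ge ck^{-2/d}\ge c\theta^{2/d}$. Thus FCM is catastrophic. ∎

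### C.4 Proof of Theorem 5.2

Here $\beta+1<d$. Let $\Omega$ be the convex hull of the support, and let $R$ be its diameter. The centers of a fixed point lie in $\Omega$, so $S:=U_Z/k\ge R^{-\beta}$ on $\Omega$. By Markov's inequality, $\mu(S>4M)\le1/4$.

Let $b$ be the maximum of the first coordinate $x^{(1)}$ over the support. Choose $t_0>0$ with $\mu(x^{(1)}\le b-2t_0)\ge1/2$. Suppose that a center $z$ satisfies $z^{(1)}\ge b-t$, where $t\le t_0$. Since $u_j^m=\|x-z_j\|^{-\beta-2}U_Z^{-m}$, the fixed point equation gives

$$
0=\int\frac{z^{(1)}-x^{(1)}}{\|x-z\|^{\beta+2}}S^{-m}d\mu\ \ge\ \frac{t_0}{4R^{\beta+2}(4M)^m}-R^{\beta m}\|f\|_\infty\int_{\Omega\cap\{x^{(1)}\ge b-t\}}\frac{dx}{\|x-z\|^{\beta+1}} .
$$

The domain of the last integral has volume tending to zero with $t$. Since $\beta+1<d$, the integral tends to zero uniformly in $z$. The inequality therefore fails for some $t>0$ that depends on neither $k$ nor $Z$. For this $t$, no center has $z^{(1)}\ge b-t$, and so

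$$
D_\mu(Z)\ge(t/2)^2\,\mu\big(x^{(1)}>b-t/2\big)>0.\qquad∎
$$
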